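# Fixed Accuracy Makes Interval Probability Problems Polynomial Under Unimodality but, Assuming ETH, Not Under Conditional Unimodality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial knowledge of a distribution on a 2-D grid often comes as interval bounds on linear characteristics. Berleant, Kosheleva, Kreinovich, and Nguyen proved that it is NP-hard to check such bounds for consistency with unimodality, conditional unimodality, or quasiconcavity. We ask what remains of this hardness when the coefficients are normalized to $[0,1]$ and each bound may be missed by a fixed $\varepsilon>0$.

The answer separates these conditions. For unimodality, strict unimodality, and quasiconcavity, we give deterministic algorithms that run in polynomial time for each fixed $\varepsilon$, however many constraints there are. For conditional unimodality, in one variable or in both, we give quasi-polynomial algorithms. We also show that in this case, under the Exponential Time Hypothesis (ETH), time $L^{o(\log L)}$ does not suffice for inputs of length $L$, even for $\varepsilon=0.04$.

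## 1 Introduction

**Exact problems are hard.** Suppose that a distribution $p$ on a 2-D grid with $N$ cells is known to satisfy $m$ linear constraints $\underline a_k\le c_k(p)\le\overline a_k$. Linear programming (LP) decides whether such a distribution exists. In [5], the problem is shown to become NP-hard under each of six further conditions: unimodality, strict unimodality, conditional unimodality in one or in both variables, quasiconcavity, and independence.

**Practical bounds have limited accuracy.** All the reductions in [5] start from the partition problem, and they rely on exponentially small differences between probabilities. Real bounds on probabilities are known to a few digits. This suggests a question: *which of these conditions remain hard if the condition must hold exactly, but the bounds only have to hold with a fixed accuracy $\varepsilon$?*

**The conditions turn out to differ.** For coefficients in $[0,1]$, we prove the following bounds. A fixed polynomial in the input length $L$ is omitted from each running time.

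| Condition | Sufficient time | Impossible under ETH |
|---|---|---|
| unimodality, strict unimodality | $N^{O(1/\varepsilon)}\,m^{O(1/\varepsilon^6)}$ | $\varphi(\varepsilon)\,L^{o(1/\varepsilon)}$, for any $\varphi$ |
| quasiconcavity | $N^{O(1/\varepsilon^3)}$ | |
| conditional unimodality, one variable | $N^{O(\varepsilon^{-2}\log m)}$ | $L^{o(\log L)}$ for $\varepsilon=0.04$ |
| conditional unimodality, both variables | $N^{O(\varepsilon^{-4}\log^2 m)}$ | $L^{o(\log L)}$ for $\varepsilon=0.04$ |

Here ETH [10] is the hypothesis that, for some $c>0$, satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $O(2^{cn})$.

**What was known.** For independence, the answer follows from work on games. The sampling method of Lipton, Markakis, and Mehta [12] gives time $N^{O(\log m)}$ for fixed $\varepsilon$; see [9]. The hardness of finding near-optimal approximate Nash equilibria [7] excludes polynomial time for small fixed $\varepsilon$, under ETH. Algorithms for other shape conditions appear in [8, 11]. For the five shape conditions of [5], we know of no earlier result on fixed accuracy.

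**Where the difficulty lies.** The main result is the first line of the table. Its starting point is the method of Arora [3] and Mitchell [14] for geometric networks. However, a dynamic program that tracks all the constraints takes time exponential in $m$. The usual remedy is to guess $O(\log m)$ objects and round the rest at random, and this takes quasi-polynomial time.

We show that, for fixed $\varepsilon$, it is enough to guess $O(\log m+\log N)$ *bits*. These bits describe a coarse picture of the level sets. Any mixture of suitably simplified unimodal functions with the same picture can then be replaced by one unimodal function with almost the same $m$ characteristics.

## 2 With Fixed Accuracy, Unimodality Leads to a Polynomial-Time Problem

We use the notions of [5]. The grid consists of $N=n_1n_2\ge2$ *cells* $(i,j)$, where $i$ is the row and $j$ is the column. Two cells are *neighbors* if each coordinate differs by at most 1. For a function $f$ on the grid, we write
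$$\|f\|=\sum_x|f(x)|,\qquad f(Z)=\sum_{x\in Z}f(x),\qquad S_t(f)=\{x:f(x)\ge t\}.$$

**Definition 1** *A* mode set *is a connected set on which $p$ is constant and whose outside neighbors all have smaller values. A distribution is* unimodal *if it has exactly one mode set. It is* strictly unimodal *if exactly one cell has a positive value that no neighbor exceeds.*

*Comment.* Unimodality means that all non-empty level sets $S_t(p)$ are connected. Indeed, each component of a level set contains a mode set, and of two mode sets, the lower one is a whole component of a disconnected level set.

Strict unimodality implies unimodality. Conversely, the cells of a unimodal distribution can be listed by non-increasing value so that each cell but the first has an earlier neighbor. Adding an arbitrarily small positive function that strictly decreases along this list, and normalizing, gives a strictly unimodal distribution.

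**Definition 2** *Let $m\ge2$ constraints $\underline a_k\le c_k(p)\le\overline a_k$ be given by explicitly listed rational numbers, where $c_k(p)=\sum_x c_{k,x}\,p(x)$ and $0\le c_{k,x}\le1$. Let $0<\varepsilon<1$. To solve the $\varepsilon$-problem for a class of distributions is to do one of the following:*

- *produce a distribution $p$ of this class with $\underline a_k-\varepsilon\le c_k(p)\le\overline a_k+\varepsilon$ for all $k$; or*
- *correctly report that no distribution of this class satisfies the original constraints.*

**Theorem 1** *The $\varepsilon$-problems for unimodal and for strictly unimodal distributions can be solved deterministically in time $N^{O(1/\varepsilon)}m^{O(1/\varepsilon^6)}L^{O(1)}$.*

*Comment.* To estimate the range of another normalized characteristic $c$, add the constraint $c(p)\ge j\varepsilon$ for $j=0,1,\ldots$ The first negative answer gives a guaranteed upper bound on $c$. The preceding answer, if there is one, is a distribution that satisfies the widened constraints and whose value of $c$ is at least this bound minus $2\varepsilon$.

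**Conventions for all the algorithms.** We include $\|p\|=1$ among the constraints. We take a power of two $\theta\le1/32$ that is a sufficiently small multiple of $\varepsilon$, so an error $O(\theta)$ is acceptable. We set
$$\delta=\theta^2/\lceil\log_2 2m\rceil .$$
Let $V$ consist of the numbers $1,(1+\theta)^{-1},(1+\theta)^{-2},\ldots$, down to the first one that is at most $\theta/N$. Then $|V|=O(\theta^{-1}\log(N/\theta))$. Rounding a distribution down to values in $V\cup\{0\}$ removes mass at most $2\theta$ and creates no new non-empty level sets.

We need the following version of Raghavan's deterministic rounding [15].

**Lemma 1** *Let $X_1,X_2,\ldots$ be finitely many independent random non-negative functions, given by lists of outcomes and probabilities. Suppose that $\|X_i\|\le5\delta$ and $\sum E\|X_i\|\le3$. In polynomial time, we can select outcomes $x_i$ such that $|c_k(\sum x_i-\sum EX_i)|\le22\theta$ for all $k$.*

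**Proof.** Let $w_{ki}=c_k(X_i-EX_i)$ and $s=\theta/(5\delta)$, so that $|sw_{ki}|\le\theta$. The sum $\sum_{k,\pm}\prod_i(1\pm sw_{ki})$ has expected value $2m$. Its conditional expectations are sums of partial products, so we can fix the outcomes one at a time and keep it at most $2m$.

Fix $k$, and let $D=|\sum_i w_{ki}|$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we get $sD-s^2\sum_i w_{ki}^2\le\ln2m$. Also, $\sum_i w_{ki}^2\le5\delta\sum_i|w_{ki}|\le5\delta(D+6)$. Hence $D-\theta(D+6)\le5\theta$, and $D\le22\theta$. ∎

**Proof of Theorem 1.** The proof has five steps.

**Step 1: simplifying the distribution.** Let $2^J$ be the least power of two that is at least $\max(n_1,n_2)$. Shift the grid by a vector from $\{0,\ldots,2^J-1\}^2$. For $0\le s\le J+1$, a *box of size $2^s$* is a non-empty intersection of the shifted grid with a square
$$[u2^s,(u+1)2^s)\times[v2^s,(v+1)2^s),\qquad u,v\in\mathbb Z.$$
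Boxes of different sizes are regarded as distinct. They form a tree in which each box has at most four children, the top box is the whole grid, and the leaves are the cells.

Let $R=13/\theta$. We call a function $f$ with values in $V\cup\{0\}$ *light with root $o$* if we can choose labels $\nu(x)\in\{1,\ldots,N\}$ and pointers so that:

- each cell $x\ne o$ points to one neighbor $y$, with $f(y)\ge f(x)$ and $\nu(y)<\nu(x)$;
- for each box, at most $R$ pointers have exactly one end in that box.

The pointers lead from every cell to $o$, so the level sets of a light function are connected. The next lemma applies Arora's patching idea [3] to all the levels at once.

**Lemma 2** *For each unimodal distribution $p$, there are a shift and a light function $q$ with $\|q-p\|\le6\theta$.*

**Proof.** Let $f$ be $p$ rounded down, and choose the shift uniformly at random. A *cut* is the line between two consecutive rows or columns. Its *rank* is the largest $\ell$ for which it separates boxes of size $2^\ell$. For each cut and each $z>0$, we have $\mathrm{Prob}(2^\ell\ge z)\le1/z$.

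Divide each cut of rank $\ell$ into aligned dyadic *windows* of length $\max(1,\theta2^\ell)$. The two segments of cells along the two sides of a window are its *rails*. On each rail, replace each level set of $f$ by the smallest interval that contains it. Let $q$ be the pointwise maximum of $f$ and of all the functions so obtained.

Fix $t>0$. A *gap* is a run of $g\ge1$ cells outside $S_t(f)$, in one row or column, with a cell of $S_t(f)$ at each end. There are at most $2|S_t(f)|$ gaps, and $S_t(q)$ is obtained by filling some of them. A gap is filled only if one of the two cuts along it has $\theta2^\ell\ge g$, which has probability at most $2\theta/g$. So the expected number of added cells is at most $4\theta|S_t(f)|$. Integrating over $t$, we find a shift with $\|q-f\|\le4\theta$.

It remains to show that $q$ is light. Assign each edge between neighbors to a cut of the highest rank that it crosses. Call the edge *inner* if its ends lie on the two rails of one window of this cut. Let the graph $H$ consist of:

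- the edges between consecutive cells of each rail;
- all the edges that are not inner;
- for each window that has inner edges, one of them for which the smaller of the two values of $f$ is largest.

If an inner edge lies in $S_t(f)$, then so does the selected edge of its window. Along the rails, the ends of these two edges are joined within $S_t(q)$. Each added cell is also joined to $S_t(f)$ along a rail. Hence every non-empty level set of $q$, including the whole grid, is connected in $H$. We can therefore number the cells by non-increasing $q$ so that each cell but the first points to an earlier $H$-neighbor.

Now count the edges of $H$ that leave a box of size $2^s$. At most 20 of them start at corner cells of its square. Any other leaving edge crosses one side, which has rank at least $s$, and possibly a perpendicular cut of rank below $s$. So it is assigned to that side. It is not a rail edge, because such a rail would belong to a cut of rank below $s$, whose windows do not cross the side.

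Each side meets at most $1/\theta$ windows. Each window contributes at most one selected edge and two non-inner edges. The total is at most $20+12/\theta\le R$. ∎

**Step 2: guessing a coarse picture.** Fix a shift, and let $\eta=\theta^3\delta$. For $t\in V$, let $\rho(t)$ be the smallest box size that is at least $\eta/t$, or the largest size if there is none. Boxes of this size are called *$t$-boxes*. If $t\ge\eta$, they are single cells. If $t<\eta$, then $t\rho(t)\le2\eta$.

For a light function $f$, let $A_t$ be the family of $t$-boxes that meet $S_t(f)$. The *sketch* of $f$ consists of its root and of all the families $A_t$. Two boxes *touch* if they contain neighboring cells. Each non-empty $A_t$ is connected under this relation and contains the $t$-box of the root.

**Lemma 3** *In time $(N/\theta)^{O(1/\theta)}m^{O(1/\theta^6)}$, we can produce a list that contains the sketches of all light functions with $\|f\|\le2$.*

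**Proof.** A non-empty $S_t(f)$ is covered by a walk through at most $2|S_t(f)|$ cells. Any $\rho(t)$ consecutive cells of this walk meet at most four $t$-boxes. Thus
$$|A_t|\le8\,t\,|S_t(f)|/\eta+4,$$
which also holds when the only $t$-box is the top box. Summing a geometric series for each cell gives $\sum_{t\in V}t|S_t(f)|\le(1+1/\theta)\|f\|$. Therefore
$$\sum_t|A_t|=O\bigl(1/(\theta\eta)+|V|\bigr)=O\bigl(\theta^{-6}\log m+|V|\bigr).$$
Given the root, each $A_t$ is described by a walk of at most $2|A_t|$ steps in eight directions. We enumerate the root and all such descriptions. ∎

**Step 3: finding a mixture.** We use the standard passage from dynamic programming to LP [13].

**Lemma 4** *The convex hull of the light functions with a given sketch is a linear image of the feasible set of an explicit LP of size $(N/\theta)^{O(1/\theta)}$. From a feasible point, we can compute a corresponding convex combination in time polynomial in the sizes of the LP and of the point.*

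**Proof.** A *record* for a box consists of the maximum of $f$ on the box and a list of at most $R$ pointers with exactly one end in it. Each pointer is listed with the values and labels of both ends, which must satisfy the pointer inequalities. We impose two requirements on records.

- For a cell, the listed pointers agree with its value and agree on its label. Exactly one of them starts at the cell, or none if the cell is the root.
- For a $t$-box, the maximum is at least $t$ if and only if the box is in $A_t$.

A *rule* for a non-leaf box consists of records for the box and for its children that agree with each other. This means that a pointer between two children appears identically in both lists or in neither, the remaining pointers form the parent's list, and the parent's maximum is the largest of the children's maxima. There are $(N|V|)^{O(R)}$ rules. Selections of one rule for each non-leaf box, with matching records, describe exactly the light functions with the given sketch.

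Give each rule a non-negative weight. Require the weights at the top box to sum to 1. For every other non-leaf box and each of its records, require its own rules with this record to have the same total weight as its parent's rules that assign this record to it. The average value of each cell is linear in the weights.

Every selection gives a feasible point. Conversely, given a feasible point, go down the tree and select matching rules of positive weight. Subtract the smallest selected weight from all the selected weights, and repeat. Each round makes one more weight zero, and we obtain the required combination. ∎

**Step 4: turning the mixture into one unimodal function.**

**Lemma 5** *Let $\bar f=\sum_\tau\lambda_\tau f^\tau$ be a convex combination of light functions with a common sketch, and let $\|\bar f\|\le2$. In polynomial time, we can find a function $g\ge0$ with connected level sets such that $|c_k(g)-c_k(\bar f)|=O(\theta)$ for all $k$.*

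**Proof.** *Partitioning.* Suppose that some boxes, including the top one, are marked. The *part* of a marked box consists of its cells that lie in no marked proper descendant. If $0\le w\le\omega$ everywhere, we can mark at most $2(\|w\|/\omega+1)$ boxes so that each part $P$ has $w(P)\le4\omega$ and is a box with at most four boxes removed.

To do so, go up the tree and mark a box whenever its still uncovered cells weigh more than $\omega$. Mark the top box as well. Finally, mark all lowest common ancestors of marked boxes. This at most doubles the number of marks, and it leaves at most one maximal marked box in the subtree of each child of a marked box.

*Splicing.* For $t\ge\eta$, the sketch determines $S_t$. So all the $f^\tau$ have the same cells of value at least $\eta$, with the same values. Let $h^\tau$ be $f^\tau$ with these common values replaced by 0, and let $\bar h=\sum\lambda_\tau h^\tau$. All these functions are below $\eta\le\theta\delta$.

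Partition the grid using $w=\bar h$ and $\omega=\theta\delta$. This marks $K=O(1/(\theta\delta))$ boxes, whose parts we call *regions*. For a region $Z$, choose $\sigma$ with $h^\sigma(Z)\le\bar h(Z)\le4\theta\delta$. Each $\tau$ supplies options for $Z$ as follows.

- If $h^\tau(Z)\le\delta$, it supplies the single option $h^\tau1_Z$.
- Otherwise, partition the grid using $w=h^\tau1_Z$ and $\omega=\delta$. There are at most $4h^\tau(Z)/\delta$ parts $P$, and each supplies the option $\max(h^\sigma1_Z,\ h^\tau1_{P\cap Z})$.

Every option has mass at most $5\delta$. Give each option supplied by $\tau$ the weight $\lambda_\tau$. The options of the second kind weigh at most $4\bar h(Z)/\delta\le16\theta$ in all, so the total weight lies in $[1,1+16\theta]$. The weighted sum of the options lies between $\bar h1_Z$ and $(\bar h+16\theta h^\sigma)1_Z$. Normalizing the weights therefore gives a random function $X_Z$ with
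$$\|EX_Z-\bar h1_Z\|\le32\theta\,\bar h(Z),\qquad E\|X_Z\|\le(1+16\theta)\,\bar h(Z).$$

Use Lemma 1 to select one option for each region, and restore the common large values. The resulting function $F$ satisfies $|c_k(F)-c_k(\bar f)|=O(\theta)$ for all $k$. It remains to connect its level sets by adding mass $O(\theta)$.

*Exits.* The function $F$ is the maximum of at most $2K$ *patches*. Each patch is some $f^\tau$ restricted to a set $Z$ or $P\cap Z$. An *exit* of a patch is a cell of this set that is the root, or whose pointer in $f^\tau$ leaves the set. The set is defined by at most ten boxes, so the patch has at most $10R+1$ exits. By following the pointers within a patch, we see that each component of each $S_t(F)$, $t\in V$, contains an exit.

*Anchors.* Every $t$-box that meets $S_t(F)$ belongs to $A_t$. This property is preserved, at all levels, when we raise a cell to a value $t$ for which its $t$-box is in $A_t$. Indeed, for $t'\le t$, its $t'$-box contains its $t$-box, and so it belongs to $A_{t'}$.

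In each of the $K$ marked boxes, choose one cell as an *anchor*. Find the largest $t<\eta$ in $V$ for which the anchor's $t$-box is in $A_t$, if there is one, and raise the anchor to at least $t$. This adds mass at most $K\eta$. Call the current function $g$, and let $Y$ be the set of exits and anchors, so that $|Y|=O(KR)$. For each $t\in V$:

1. the $t$-boxes that meet $S_t(g)$ are exactly those of $A_t$;
2. every component of $S_t(g)$ contains a cell of $Y$.

We only have to check that each $Q\in A_t$ is met. If $Q$ has no marked proper descendant, then it lies in one region, where $g$ dominates some $f^\tau$. Otherwise, $Q$ has size greater than 1, so $t<\eta$. Then $Q$ contains an anchor, and this anchor has value at least $t$.

*Joining.* Process the levels $t\in V$ in decreasing order. For $t\ge\eta$, property 1 shows that $S_t(g)$ is already connected. Suppose that $t<\eta$ and that $S_t(g)$ is disconnected. Since $A_t$ is connected, two different components meet the same box or two touching boxes of $A_t$. Join these components by a path of at most $2\rho(t)$ cells within these boxes, and raise the path to at least $t$.

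This adds mass at most $4\eta$, preserves properties 1 and 2, and does not change the higher level sets. Repeat until $S_t(g)$ is connected.

For each join, draw an edge between two cells of $Y$, one from each of the joined components. These cells stay connected at the current level and at all lower levels, so the drawn edges never form a cycle. Hence there are fewer than $|Y|$ joins *over all the levels together*. Thus
$$\|g-F\|=O(\eta KR)=O\bigl(\eta/(\theta^2\delta)\bigr)=O(\theta).\qquad∎$$

**Step 5: the algorithm.** For each shift and each listed sketch, solve the LP of Lemma 4 together with the given constraints, widened by $6\theta$. If the original constraints have a unimodal solution, then one of these LPs is feasible, by Lemmas 2 and 3. So if none is feasible, we report inconsistency.

Otherwise, we decompose a feasible point and apply Lemma 5. The total mass is one of the characteristics, so $\|g\|=1+O(\theta)$. We normalize $g$ and make it strictly unimodal, as in the comment after Definition 1. Each constraint then holds with error $O(\theta)$. The running time follows from Lemmas 3 and 4, and Theorem 1 is established. ∎

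## 3 With Fixed Accuracy, Conditional Unimodality Needs Quasi-Polynomial Time Under ETH

**Definition 3** *A distribution is* 1-unimodal *if, along each column, its values first weakly increase and then weakly decrease. It is* conditionally unimodal *if this also holds along each row.*

**Theorem 2** *Under ETH, neither the $0.04$-problem for 1-unimodal distributions nor the $0.04$-problem for conditionally unimodal distributions can be solved in time $L^{o(\log L)}$. This holds even if all the characteristics are probabilities of events.*

**Theorem 3** *The $\varepsilon$-problem can be solved deterministically in time $N^{O(\varepsilon^{-2}\log m)}L^{O(1)}$ for 1-unimodal distributions, and in time $N^{O(\varepsilon^{-4}\log^2m)}L^{O(1)}$ for conditionally unimodal distributions.*

*Comment.* For 1-unimodality, the two exponents have the same order. The reduction below uses groups of $\sqrt n$ variables, as in [1, 7]. It encodes a table by rows and reads it by columns, a device familiar from proof systems such as [2].

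**Proof of Theorem 2.** Take a 3-CNF formula with $n$ variables. Split the variables into $r$ groups of $b$, adding dummy variables if needed, and let $K=8b$.

Encode the assignments of a group by words of $\{0,1\}^K$ at pairwise Hamming distance at least $K/4$. A ball of radius $K/4$ contains at most $2^{0.82K}$ words, so a greedy choice finds $2^b$ such codewords in time $2^{O(b)}$. Decode every word to a nearest codeword, with a fixed rule for ties.

A *table* is a binary $r\times K$ array. A *test* is a pair $(I,z)$, where $I$ is the set of at most three groups that occur in some clause, and $z$ is a binary $I\times K$ array whose decoded rows falsify this clause. There are $O(n^32^{3K})$ tests. We use two facts.

- **(A)** If a table $x$ encodes a satisfying assignment, then for each test $(I,z)$, some row of $z$ differs from the same row of $x$ in at least $K/8$ positions. Indeed, some row of $z$ decodes to a different codeword.
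- **(B)** If the formula is unsatisfiable, then every table coincides with $z$ on the rows $I$, for some test $(I,z)$. Indeed, the decoded table falsifies some clause.

Now take $r=b=\lceil\sqrt n\rceil$. The grid has $K$ columns, and each column has its own block of $2^{r+1}$ rows. Within its block, label every second cell of the column by a different vector $y\in\{0,1\}^r$. Impose these constraints:

- the set of unlabeled cells has probability 0;
- for each test, the event $E_{I,z}$ has probability at least $1/8$.

Here, a cell with label $y$ in column $j$ belongs to $E_{I,z}$ if $y$ differs from the $j$-th column of $z$ somewhere on $I$. We claim that an algorithm for the $0.04$-problem produces a distribution if and only if the formula is satisfiable.

*"If" part.* Take the table $x$ from (A). In column $j$, put mass $1/K$ on the cell labeled by the $j$-th column of $x$. All the constraints hold. Each row and each column of the grid has at most one non-zero value, so the distribution is conditionally unimodal. The algorithm therefore cannot report inconsistency.

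*"Only if" part.* Let a 1-unimodal distribution satisfy the constraints with error $\varepsilon=0.04$. In each column, choose a labeled cell of largest probability. The chosen labels form a table.

Every other labeled cell has an unlabeled neighbor in its column, in the direction of the chosen cell. By 1-unimodality, this neighbor has at least the same probability. These neighbors are all distinct. Since the unlabeled cells carry mass at most $\varepsilon$, the cells that were not chosen carry mass at most $2\varepsilon$.

If the formula were unsatisfiable, (B) would give an event $E_{I,z}$ that contains no chosen cell. Its probability would be at most $2\varepsilon<1/8-\varepsilon$, a contradiction.

Finally, $L=2^{O(\sqrt n)}$, so time $L^{o(\log L)}$ would decide satisfiability in time $2^{o(n)}$. ∎

**Proof of Theorem 3.** *One variable.* Guess the columns of mass greater than $\delta$ and their modes. There are $N^{O(1/\delta)}$ guesses. For each guess, solve the LP that consists of the given constraints, the monotonicity inequalities in the guessed columns, and the bound $\delta$ on the mass of every other column.

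Given a solution, move the whole mass of each other column to one of its cells, chosen with probability proportional to its value. Every outcome is 1-unimodal, and Lemma 1 selects one with error $O(\theta)$.

*Both variables.* Let $p$ be a conditionally unimodal solution. Consider the components of its positive level sets, where now only cells that share a side are adjacent. A level set meets each row and each column in an interval. Hence two components, of the same level or of different levels, either are nested or share no row and no column.

Call a set a *blob* if it occupies consecutive rows and meets them in intervals whose left ends first weakly decrease and then weakly increase, and whose right ends do the opposite. A blob meets each column in an interval. Every component is a blob. For example, if one of its rows started to the right of both an earlier and a later row, then the column just before that start would meet the component above and below this row, but not in it.

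The distribution $p$ is a mixture of the uniform distributions on its components. Sample $M=\lceil1/\delta\rceil$ components from this mixture. By Hoeffding's inequality, there is a sample $C_1,\ldots,C_M$ for which the average $p'$ of the uniform distributions has all its characteristics within $\theta$ of those of $p$.

Number the sampled sets by non-decreasing size, and guess their sizes and bounding rectangles. We only consider guesses in which any two rectangles either intersect or share no row and no column. A tuple of blobs *fits* the guess if the blobs have the guessed sizes, lie in their rectangles, and satisfy $C_u\subseteq C_v$ whenever $u<v$ and the two rectangles intersect. The sampled tuple fits the correct guess. Every fitting tuple gives a conditionally unimodal average, because its traces on each row and column are nested intervals.

The fitting tuples are described by the paths in a layered graph with one layer for each row and $N^{O(M)}$ nodes. For each blob, a node stores its interval in the current row, two bits telling whether its left and right ends have turned, and its number of cells so far. A node thus determines the distribution on its row and the cumulative mass.

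Guess the nodes of the path of $p'$ in the first row, in the last row, and in each row where the cumulative mass reaches a new multiple of $\delta$. The mass strictly between two consecutive guessed nodes is determined by these nodes. We keep only the guesses for which it is always at most $\delta$, and the correct guess is among them.

By LP, look for unit flows between consecutive guessed nodes whose average distribution satisfies the constraints widened by $\theta$. For the correct guess, such flows exist. Decompose each flow into paths, and use Lemma 1 to select one path from each flow. Together, the selected paths describe a fitting tuple with error $O(\theta)$. The number of guesses is $N^{O(M/\delta)}$, as required.

In both cases, we report inconsistency if no LP is feasible. ∎

## 4 With Fixed Accuracy, Quasiconcavity Leads to a Polynomial-Time Problem

**Definition 4** *The* hull *of a set of cells consists of all the integer points of its convex hull. A set is* convex *if it equals its hull. A distribution is* quasiconcave *if all its level sets are convex.*

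**Theorem 4** *In time $N^{O(1/\varepsilon^3)}$, we can list quasiconcave distributions so that every quasiconcave distribution $p$ satisfies $\|p-q\|\le\varepsilon$ for some listed $q$. Hence the $\varepsilon$-problem for quasiconcave distributions can be solved in time $N^{O(1/\varepsilon^3)}L^{O(1)}$.*

*Comment.* The list does not depend on the constraints. The proof uses geometrically growing sets, as in Birgé's 1-D histograms [6], and a standard normalization of lattice polygons; cf. [4].

**Lemma 6** *Given a convex set $Q$ with $|Q|\ge2$, we can compute in polynomial time a set $W(Q)$ of $O(\theta^{-2})$ integer points with the following property. If $S\supseteq Q$ is convex, has the same dimension as $Q$, and has $|S|\le4|Q|$, then the hull of $S\cap W(Q)$ has at least $(1-\theta)|S|$ points.*

**Proof.** We first find lattice coordinates in which all such sets $S$ lie in one rectangle of $A\times B$ integer points, with $AB=O(|Q|)$. This is clear if $Q$ lies on a line.

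Otherwise, let $P$ be the polygon spanned by $Q$. If $w$ is the width of a convex polygon in one coordinate, and $h$ is its longest chord along which this coordinate is constant, then
$$wh/2\le\text{area}\le wh.\tag{1}$$
Choose a primitive integer linear form $u$ of least width $w$ on $P$, and complete it to lattice coordinates $(u,v)$. The coefficients of $u$ are polynomially bounded, by Cramer's rule, so $u$ can be found by exhaustive search.

The lower boundary of $P$, raised by $h$, is a convex function that lies above the concave upper boundary. Some affine function, of slope $\gamma$, lies between them. Hence $v-\gamma u$ has width at most $h$ on $P$. Rounding $\gamma$ to the nearest integer gives a new lattice coordinate of width $w'\le h+w/2\le h+w'/2$. Thus $w'\le 2h$, and $ww'\le4\,\text{area}(P)$.

By Pick's formula, $|Q|/6\le\text{area}(P)\le|Q|$, and the polygon spanned by $S$ has area at most $|S|\le24\,\text{area}(P)$. Its longest chords are no shorter than those of $P$. So by (1), its two widths are at most $48w$ and $48w'$. Since $w,w'\ge1$, we obtain the required rectangle.

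Now let $d=\lceil A/k\rceil$ and $d'=\lceil B/k\rceil$, for an integer $k$. Let $W(Q)$ consist of the $O(k^2)$ points of $d\mathbb Z\times d'\mathbb Z$ in the rectangle. A point $x\in S$ is in the hull of $S\cap W(Q)$ whenever the four points $x+(\pm(d-1),\pm(d'-1))$ are in $S$.

Each coordinate line meets $S$ in an interval. So each of these four conditions fails for at most $(d-1)B+(d'-1)A\le2AB/k$ points of $S$. A suitable $k=O(1/\theta)$ makes $8AB/k\le\theta|S|$. ∎

**Proof of Theorem 4.** If $Q\subsetneq S$ are convex, then some vertex of $S$ lies outside $Q$, and deleting it leaves a convex set. So the non-empty level sets of $p$ belong to a chain of convex sets $T_1\subset\cdots\subset T_N$ with $|T_s|=s$. The *key cells* are the two cells of $T_2$ and the first cell of the chain that is off their line, if there is one.

Let $s_1=1$ and $s_{i+1}=\min(N,\lceil(1+\theta)s_i\rceil)$. This sequence reaches $N$ in $O(\theta^{-1}\log N)$ steps. We construct nested convex sets $Q_i\subseteq T_{s_i}$ with $|Q_i|\ge(1-\theta)s_i$, starting from $Q_1=T_1$.

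Given $Q_i$, let $S=T_{s_{i+1}}$, and let $Q$ be the hull of $Q_i$ and of the key cells in $S$. Then $Q$ and $S$ have the same dimension, and $|S|\le2s_i\le4|Q|$. By Lemma 6, we can take $Q_{i+1}$ to be the hull of $Q\cup(S\cap W(Q))$.

The whole sequence is determined by the key cells, the step at which the third one enters, and $O(\theta^{-2})$ bits for each step. So there are $N^{O(\theta^{-3})}$ possible sequences, and we can enumerate them.

For $t\in V$ with $S_t(p)\ne\emptyset$, let $i(t)$ be the largest index with $s_{i(t)}\le|S_t(p)|$. Then $Q_{i(t)}\subseteq S_t(p)$ and $|Q_{i(t)}|\ge(1-2\theta)|S_t(p)|$. The function $g$ with values in $V\cup\{0\}$ and with these level sets satisfies $g\le p$ and $\|g\|\ge(1-2\theta)^2$. Thus $g/\|g\|$ is quasiconcave and within $O(\theta)$ of $p$.

There are only $(N/\theta)^{O(1/\theta)}$ monotone maps $t\mapsto i(t)$, and enumerating them completes the list. To solve the $\varepsilon$-problem, test each listed distribution against the widened constraints. ∎

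## 5 Under ETH, the Exponent for Unimodality Must Grow with the Accuracy

The degree of the polynomial in Theorem 1 is a power of $1/\varepsilon$. Under ETH, some such power is unavoidable.

**Theorem 5** *Under ETH, neither the $\varepsilon$-problem for unimodal distributions nor the $\varepsilon$-problem for strictly unimodal distributions can be solved in time $\varphi(\varepsilon)L^{o(1/\varepsilon)}$, for any function $\varphi$. This holds even for grids with two rows.*

**Proof of Theorem 5.** We combine the two-row construction of [5] with the tables and tests of Section 3. This time, $r$ is a large constant and $b=\lceil n/r\rceil$. Let $\mu=1/(r+2)$ and $\varepsilon=\mu/120$.

The grid consists of blocks $0,\ldots,r+1$, each with $K$ columns. For $1\le i\le r$, the two cells in column $j$ of block $i$ stand for the two possible values of the table entry $(i,j)$. Take the following constraints, and widen each of them by $\varepsilon$:

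- in each of the two end blocks, the first row has probability $\mu$;
- each of the other blocks has probability $\mu$;
- for each test $(I,z)$, the cells of the blocks $I$ that disagree with $z$ have total probability at least $\mu/8$.

We again claim that the algorithm produces a distribution if and only if the formula is satisfiable.

*"If" part.* Put mass $\mu/K$ on one cell of each column, using the first row in the end blocks and the table from (A) in the other blocks. This distribution is unimodal and satisfies the constraints even before they are widened. A small perturbation of it is a strictly unimodal solution.

*"Only if" part.* A produced distribution satisfies the three listed conditions with error $2\varepsilon$. So each end block has a cell of value at least $t=(\mu-2\varepsilon)/K$. Since $S_t$ is connected, we can choose a cell of $S_t$ in each column of the blocks $1,\ldots,r$. The chosen cells define a table, and in each of these blocks the other cells carry mass at most $4\varepsilon$.

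If the formula were unsatisfiable, (B) would give a test whose event has probability at most $12\varepsilon<\mu/8-2\varepsilon$, a contradiction.

For fixed $r$, we have $L=2^{O(n/r)}n^{O(1)}$, with an absolute constant in the first exponent, and $1/\varepsilon=O(r)$. For every $c>0$, a large enough $r$ would thus let us decide satisfiability in time $O(2^{cn})$. This contradicts ETH. ∎

## Open Questions

Two gaps remain. For conditional unimodality in both variables, the exponent lies, under ETH, between the orders $\log L$ and $\log^2L$. For unimodality, it lies between the orders $1/\varepsilon$ and $1/\varepsilon^6$. The present exponents are too large for practical computation, and it would be useful to know how far they can be lowered.
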